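\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{coro}[teo]{Corollary}

\title{Orthogonal Cauchy-like transforms and Toeplitz approximation:\\ a short proof of a negative result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasino, Furch\`i, Loi and Serra-Capizzano proved a lower bound for the Frobenius distance between a Toeplitz matrix with continuous real symbol and the algebra diagonalized by an orthogonal Cauchy-like matrix. The bound rules out the clustering sought in preconditioning whenever all level sets of the symbol have normalized measure less than $1/16$. We give a short, self-contained proof with the same constants. The original argument rests on interlacing of the nodes, Cauchy's determinant formula and an induction governed by the Catalan numbers. We replace these by one application of the Cauchy--Schwarz inequality and a sum over rows and columns. By a theorem of Belov, Mengestie and Seip, the bound also extends to complex unitary Cauchy-like matrices of displacement rank one.
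\end{abstract}

\noindent\textbf{Keywords:} Cauchy-like matrices, Toeplitz matrices, matrix algebras, clustering, Korovkin theory

\section{Introduction}\label{sec:intro}

A Cauchy-like matrix is obtained by scaling the rows and columns of a matrix with entries $1/(x_j-y_k)$. Orthogonal matrices of this kind diagonalize symmetric rank-one modifications of diagonal matrices \cite{BNS}, and they were characterized by Fasino \cite{Fasino}. Each such matrix $K_n$ of size $n$ determines the commutative algebra $\A(K_n)$ of the matrices that it diagonalizes.

A standard preconditioner for a Toeplitz matrix $T_n(f)$ is its closest element, in the Frobenius norm, in an algebra with a fast transform. T.~Chan introduced this choice for circulants \cite{TChan}; see \cite{ChanNg} for a survey. The Korovkin theory of Serra-Capizzano \cite{Serra} reduces the clustering of the error to a test on finitely many symbols, which the usual trigonometric algebras pass.

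Fasino, Furch\`i, Loi and Serra-Capizzano showed that the algebras $\A(K_n)$ fail it. Their main result \cite[Theorem 3.7]{FFLS} states that, for every continuous, real-valued, $2\pi$-periodic $f$ and every $\delta>0$,
\begin{equation}\label{eq:main}
 \liminf_{n\to\infty}\frac1n\bigl\|T_n(f)-\PP_{K_n}(T_n(f))\bigr\|_\fro^2
 \ \ge\ \delta^2\Bigl(\frac14-\sqrt{Q_f(\delta)}\Bigr)_+^2 .
\end{equation}
Here $\PP_{K_n}$ is the Frobenius projection onto $\A(K_n)$, and $Q_f(\delta)$ is the largest fraction of a period on which $f$ stays within $\delta$ of a constant.

The difficulty is to show that the columns of $K_n$ have, on average, a large entry. The proof in \cite{FFLS}, the only one we know of, starts from the interlacing theorem of \cite{Fasino}. It expands a Cauchy determinant along a row and uses Cauchy's formula to compare each minor with the determinants of two interlaced blocks. An induction then bounds the determinant by a Catalan number times the largest permutation product. The outcome is that the geometric mean of the column maxima is at least $1/4$.

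We observe that the weaker bound on the quadratic mean suffices, and that it has a direct proof. Every entry of $K_n$ is the start of a tail of its column and a tail of its row. Since $\|K_n\|=1$, the product of the Euclidean norms of these tails is at most the modulus of the entry. A small entry therefore lies in a tail of small norm, and such tails cannot account for all of $\|K_n\|_\fro^2=n$. Neither interlacing, nor determinants, nor induction is needed.

The inequality between the tails adapts a known device from weighted norm inequalities. It is a discrete form of the half-line test by which Lacey, Sawyer and Uriarte-Tuero \cite[Section 2.1]{LSU}, following Sawyer and Wheeden, prove the necessity of the Poisson $A_2$ condition of Nazarov, Treil and Volberg \cite{NTV} for the Hilbert transform. A product of two tails already appears in Muckenhoupt's condition for Hardy's inequality \cite{Muck}. Our contribution is to sum this inequality so as to locate large entries. The passage from large entries to \eqref{eq:main} keeps the level-set splitting of \cite{FFLS}, with the variance computation there shortened to the evaluation of one Hilbert--Schmidt norm in two bases.

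Section~\ref{sec:cauchy} fixes the notation. Section~\ref{sec:main} contains the proof, its consequences for the Korovkin test, and the extension to complex nodes, which was asked about in \cite[Section 4]{FFLS}. Section~\ref{sec:end} closes with two questions.

\section{Cauchy matrices}\label{sec:cauchy}

Only definitions are needed here. We write $\|\cdot\|$ and $\|\cdot\|_\fro$ for the spectral and Frobenius norms, $\|u\|_\infty=\max_j|u_j|$ for a vector $u$, and $s_+=\max\{s,0\}$.

\subsection{Orthogonal Cauchy-like matrices}

As in \cite{FFLS}, a real $n\times n$ matrix $K$ is \emph{Cauchy-like} if
\begin{equation}\label{eq:cauchy}
 K_{jk}=\frac{v_jw_k}{x_j-y_k},\qquad j,k=1,\dots,n,
\end{equation}
where $v,w\in\R^n$ and the nodes $x_1,\dots,x_n,y_1,\dots,y_n$ are distinct real numbers. The nodes may be listed in any order, and the entries of $v,w$ may have any signs. If $K$ is also orthogonal, then its columns $u_1,\dots,u_n$ form an orthonormal basis of $\C^n$, and we have $\|K\|=1$ and $\|K\|_\fro^2=n$.

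\subsection{The associated matrix algebra}

For a unitary matrix $K$ with columns $u_1,\dots,u_n$, put
\[
 \A(K)=\{K\Lambda K^*\colon \Lambda\text{ complex diagonal}\}.
\]
Let $\PP_K(X)$ be the element of $\A(K)$ closest to $X$ in the Frobenius norm. By unitary invariance, its eigenvalue on $u_k$ is $u_k^*Xu_k$.

\section{The approximation obstruction}\label{sec:main}

Let $m$ be the Lebesgue measure on $[0,2\pi]$, normalized to have mass one, and let $C_{2\pi}$ be the space of continuous $2\pi$-periodic functions. For $f\in C_{2\pi}$ set
\[
 a_\ell=\int f(t)\e^{-i\ell t}\dd m,\qquad T_n(f)=[a_{j-k}]_{j,k=1}^n .
\]
If $f$ is real-valued, its distribution and its concentration function are
\[
 m_f(B)=m(\{t\colon f(t)\in B\}),\qquad Q_f(\delta)=\sup_{q\in\R}m_f([q-\delta,q+\delta]).
\]

\subsection{A direct proof for continuous real symbols}

\begin{lemma}\label{lem:columns}
The columns $u_1,\dots,u_n$ of an orthogonal Cauchy-like matrix $K$ satisfy
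\[
 \sum_{k=1}^n\|u_k\|_\infty^2\ge\frac n{16}.
\]
\end{lemma}

\begin{proof}
Given a position $(j,k)$, define a set $R$ of rows and a set $S$ of columns by
\[
\begin{aligned}
 R&=\{r\colon x_r\ge x_j\},&\quad S&=\{s\colon y_s\le y_k\}&\qquad&\text{if }x_j>y_k,\\
 R&=\{r\colon x_r\le x_j\},&\quad S&=\{s\colon y_s\ge y_k\}&\qquad&\text{if }x_j<y_k.
\end{aligned}
\]
The corresponding tails of column $k$ and row $j$ have squared norms
\[
 \alpha_{jk}=\sum_{r\in R}K_{rk}^2,\qquad \beta_{jk}=\sum_{s\in S}K_{js}^2 .
\]
In both cases, for $r\in R$ and $s\in S$,
\[
 \frac{(x_r-y_k)(x_j-y_s)}{(x_j-y_k)(x_r-y_s)}
 =1+\frac{(x_r-x_j)(y_k-y_s)}{(x_j-y_k)(x_r-y_s)}\ge1 .
\]
By \eqref{eq:cauchy}, $K_{jk}K_{rs}$ equals this ratio times $K_{rk}K_{js}$. Hence $K_{rk}^2K_{js}^2\le K_{jk}K_{rk}K_{rs}K_{js}$. Summing over $R\times S$ and using the Cauchy--Schwarz inequality with $\|K\|=1$, we find
\[
 \alpha_{jk}\beta_{jk}\le K_{jk}\sum_{r\in R}\sum_{s\in S}K_{rk}\,K_{rs}\,K_{js}
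 \le|K_{jk}|\sqrt{\alpha_{jk}\beta_{jk}} .
\]
Thus $\alpha_{jk}\beta_{jk}\le K_{jk}^2\le\|u_k\|_\infty^2$, and every position satisfies
\begin{equation}\label{eq:alternative}
 \alpha_{jk}\le4\|u_k\|_\infty^2\qquad\text{or}\qquad\beta_{jk}\le\tfrac14 .
\end{equation}

Next, for any $\tau\ge0$, in each column $k$ and in each row $j$ we have, respectively,
\begin{equation}\label{eq:tails}
 \sum_{j\colon\alpha_{jk}\le\tau}K_{jk}^2\le2\tau,\qquad
 \sum_{k\colon\beta_{jk}\le\tau}K_{jk}^2\le2\tau .
\end{equation}
Indeed, consider the terms of the first sum whose nodes $x_j$ lie on a given side of $y_k$. They all belong to the tail of the one whose node is nearest to $y_k$, so they add up to at most $\tau$. The second sum is treated in the same way. From \eqref{eq:alternative} and \eqref{eq:tails},
\[
 n=\sum_{j,k}K_{jk}^2\le8\sum_{k=1}^n\|u_k\|_\infty^2+\frac n2 .\qedhere
\]
\end{proof}

A trigonometric polynomial of unit $L^2$ norm with a large coefficient cannot be concentrated on a small set. As in \cite{FFLS}, this turns the lemma into a lower bound for the approximation error.

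\begin{teo}[{\cite[Theorem 3.7]{FFLS}}]\label{teo:main}
For each $n$, let $K_n$ be an orthogonal Cauchy-like matrix of size $n$, and let $f\in C_{2\pi}$ be real-valued. Then, for all $\delta>0$,
\[
 \liminf_{n\to\infty}\frac1n\bigl\|T_n(f)-\PP_{K_n}(T_n(f))\bigr\|_\fro^2
 \ \ge\ \delta^2\Bigl(\frac14-\sqrt{Q_f(\delta)}\Bigr)_+^2 .
\]
The lower limit is positive whenever $\sup_{q\in\R}m_f(\{q\})<1/16$.
\end{teo}

\begin{proof}
Let $u_1,\dots,u_n$ be the columns of $K_n$, and take any $A\in\A(K_n)$, say $Au_k=\lambda_ku_k$. Write $p_z(t)=\sum_{j=1}^nz_j\e^{ijt}$ for $z\in\C^n$, and consider the linear map
\[
 \Phi\colon\C^n\to L^2(m),\qquad \Phi z=fp_z-p_{Az}.
\]
Then $\Phi u_k=(f-\lambda_k)p_{u_k}$. For a coordinate vector $e_j$, the $r$-th Fourier coefficient of $\Phi e_j$ is $a_{r-j}-A_{rj}$ if $1\le r\le n$, and $a_{r-j}$ otherwise. The Hilbert--Schmidt norm of $\Phi$ is the same in the two orthonormal bases, so
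\begin{equation}\label{eq:HS}
 \frac1n\sum_{k=1}^n\|\Phi u_k\|_{L^2}^2=\frac1n\|T_n(f)-A\|_\fro^2+b_n,
 \qquad b_n=\sum_{\ell\in\Z}\min\Bigl\{\frac{|\ell|}n,1\Bigr\}|a_\ell|^2 .
\end{equation}
Since $\sum_\ell|a_\ell|^2<\infty$, dominated convergence gives $b_n\to0$.

The set $E_k=\{t\colon|f(t)-\lambda_k|\le\delta\}$ has measure at most $Q_f(\delta)$, because $|f-\operatorname{Re}\lambda_k|\le\delta$ on it. Outside $E_k$ we have $|p_{u_k}|\le|\Phi u_k|/\delta$. The entries of $u_k$ are Fourier coefficients of $p_{u_k}$, and $\|p_{u_k}\|_{L^2}=1$. The Cauchy--Schwarz inequality on $E_k$ and on its complement therefore gives
\[
 \|u_k\|_\infty\le\int|p_{u_k}|\dd m\le\sqrt{Q_f(\delta)}+\frac1\delta\|\Phi u_k\|_{L^2}.
\]
Take the quadratic mean over $k$. By Lemma~\ref{lem:columns}, the triangle inequality in $\R^n$ and \eqref{eq:HS},
\[
 \frac14\le\sqrt{Q_f(\delta)}+\frac1\delta\Bigl(\frac1n\|T_n(f)-A\|_\fro^2+b_n\Bigr)^{1/2}.
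\]
The first assertion follows on choosing $A=\PP_{K_n}(T_n(f))$ and letting $n\to\infty$.

For the second, let $\sup_qm_f(\{q\})<\eta<1/16$. Each point of the compact range of $f$ lies in an open interval of $m_f$-measure less than $\eta$. If $2\delta$ is less than a Lebesgue number of this cover, then $Q_f(\delta)\le\eta$, and the lower bound is positive.
\end{proof}

\subsection{Clustering and the Korovkin test}

For completeness, we recover the negative conclusions of \cite{FFLS}. A sequence $\{X_n\}$, with $X_n$ of size $n$, is \emph{clustered at zero} if, for each $\varepsilon>0$, only $o(n)$ singular values of $X_n$ exceed $\varepsilon$. Each of the three Korovkin tests in \cite[Theorems 3.2--3.4]{FFLS} requires that the columns $u_k$ of $K_n$ satisfy
\begin{equation}\label{eq:test}
 \max_{1\le k\le n}\Bigl|u_k^*T_n(\cos t)u_k-\cos\frac{2\pi(k-1)}n\Bigr|\longrightarrow0 .
\end{equation}
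For the test with symbol $\e^{it}$, this is seen by taking real parts.

\begin{coro}\label{cor:test}
Let $\{K_n\}$ be a sequence of orthogonal Cauchy-like matrices. If $f\in C_{2\pi}$ is real-valued and $\sup_qm_f(\{q\})<1/16$, then $\{T_n(f)-\PP_{K_n}(T_n(f))\}$ is not clustered at zero. Moreover, \eqref{eq:test} fails.
\end{coro}

\begin{proof}
Put $X_n=T_n(f)-\PP_{K_n}(T_n(f))$. Since $\|X_n\|\le2\max|f|$, clustering would give $\|X_n\|_\fro^2=o(n)$, contrary to Theorem~\ref{teo:main}. For $f(t)=\cos t$, whose level sets are finite, \eqref{eq:test} would lead to the same contradiction:
\[
 \|X_n\|_\fro^2=\|T_n(f)\|_\fro^2-\sum_{k=1}^n\bigl(u_k^*T_n(f)u_k\bigr)^2
 =\frac{n-1}2-\frac n2+o(n)=o(n).\qedhere
\]
\end{proof}

\subsection{Complex unitary Cauchy-like matrices}

This extension is the only place where we use a result from the literature. In finite dimension, the theorem of Belov, Mengestie and Seip \cite[Theorem 1]{BMS} reads as follows: \emph{if a matrix of the form \eqref{eq:cauchy}, with positive $v_j,w_k$ and $2n$ distinct complex nodes, is unitary, then all the nodes lie on one circle or straight line.}

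\begin{coro}\label{cor:complex}
Lemma~\ref{lem:columns}, Theorem~\ref{teo:main} and Corollary~\ref{cor:test} remain true for unitary matrices of the form \eqref{eq:cauchy} with $v,w\in\C^n$ and $2n$ distinct complex nodes.
\end{coro}

\begin{proof}
Let $K$ be such a matrix. No $v_j$ or $w_k$ vanishes, and replacing these numbers by their moduli preserves unitarity. Hence the nodes lie on a circle or line. Choose a M\"obius map $\varphi(z)=(az+b)/(cz+d)$, with $ad-bc=1$, that sends all of them to finite real numbers. Then
\[
 K_{jk}=\frac{v_j'w_k'}{\varphi(x_j)-\varphi(y_k)},\qquad
 v_j'=\frac{v_j}{cx_j+d},\quad w_k'=\frac{w_k}{cy_k+d}.
\]
Replacing $v_j',w_k'$ by their moduli gives a real orthogonal Cauchy-like matrix whose entries have the same moduli as those of $K$. So Lemma~\ref{lem:columns} holds for $K$. The other two proofs use only that lemma and unitarity.
\end{proof}

\section{Conclusion}\label{sec:end}

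The obstruction of \cite{FFLS} follows, with its original constants, from one inequality between an entry of a Cauchy-like matrix and the tails of its row and column. By Corollary~\ref{cor:complex}, allowing complex data in \eqref{eq:cauchy} does not remove it. We leave two questions open.
\begin{itemize}
\item What is the best constant in Lemma~\ref{lem:columns}? Any improvement on $1/16$ raises the threshold in Theorem~\ref{teo:main} to the same value.
\item Is there an analogue of Lemma~\ref{lem:columns} for orthogonal matrices $K$ such that $[(x_j-y_k)K_{jk}]$ has a fixed rank greater than one? This would address the question on higher displacement rank in \cite[Section 4]{FFLS}.
\end{itemize}

\end{document}
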